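# A Short Decidability Proof for Error-Detecting Variable-Length Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Over a finite alphabet with at least two letters, Néraud's theorem states that four error-control conditions are decidable for regular variable-length codes. It applies to the prefix metric, the factor metric, and the quasi-metric of any automorphism or anti-automorphism of the free monoid. We give a short proof that treats these channels together. Error detection and correction come down to one dimension count, and maximality to the addition of a single word. Only basic facts on finite automata and vector spaces are assumed. The proof also repairs an incorrect step in the original treatment of (anti-)automorphisms.

## 1 Introduction

When a codeword is sent through a noisy channel, a different word may come out. Such a channel can be described by a relation $\tau\subseteq A^*\times A^*$, where $\tau(x)$ is the set of possible outputs for the input $x$. Write $\widehat\tau=\tau\cup id$ and $\underline\tau=\tau\setminus id$. A set $X$ is *$\underline\tau$-independent* if $\tau$ relates no two distinct words of $X$. Néraud [11] studies four requirements on a code $X$:

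**(c1)** *Error detection:* $X$ is $\underline\tau$-independent.

**(c2)** *Error correction:* the sets $\tau(x)$, for $x\in X$, are pairwise disjoint.

**(c3)** $X$ is $\underline\tau$-independent, and no code strictly containing $X$ is.

**(c4)** $\widehat\tau(X)$ is a code.

His channels come from the following distances.

– The *factor metric* is $d_{\rm F}(x,y)=|x|+|y|-2|g|$, where $g$ is a longest common factor of $x$ and $y$. Common prefixes and common suffixes give the *prefix metric* and the *suffix metric* in the same way. The relations "distance at most $k$" are written $\mathcal F_k$, $\mathcal P_k$ and $\mathcal S_k$.

– An *automorphism* of $A^*$ applies a permutation of $A$ letter by letter. An *anti-automorphism* also reverses the word. For a map $\theta$ of either kind, the channel is $\widehat\theta$, so that $\widehat\theta(x)=\{x,\theta(x)\}$. This is the relation "distance at most $1$" for the quasi-metric $d_\theta$ of [11].

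Our subject is the main theorem of [11], with its suffix variant included.

**Theorem.** *Let $A$ be a finite alphabet with $|A|\ge2$. Given a finite automaton accepting a code $X\subseteq A^*$, an integer $k\ge1$ and an (anti-)automorphism $\theta$, each of Conds. (c1)–(c4) is decidable with respect to each of $\mathcal P_k$, $\mathcal S_k$, $\mathcal F_k$ and $\widehat\theta$.*

The original proof takes the channels one at a time. Here they all become finite unions of relations $\{(ugv,\,u'\theta(g)v'):g\in A^*\}$, a form that extends the covering of $\mathcal F_k$ in [11, Sect. 4.2]. The remaining steps compare with earlier work as follows.

– For Cond. (c1), [11] builds a two-tape automaton for the prefix metric and analyzes conjugacy equations for the factor metric. For $\widehat\theta$, it asserts that (c1) and (c2) always hold, which is false (Example 3.1). Another route is available through transducers. Konstantinidis [8] decides error detection and correction for rational channels by means of a functionality test; see also [9]. Anti-automorphisms are not rational, but they fall under a separate theorem of Kari, Konstantinidis and Kopecki [7, Sect. 5].

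We replace all of this with Lemma 3.3, which reads words as integers and counts dimensions. Both devices are known. The dimension count is the classical zero test for weighted automata [3, 13], and Seidl, Maneth and Kemper [14] combine numerical encodings with linear algebra to compare transducers. For palindromes, the lemma is due to Horváth, Karhumäki and Kleijn [6], with a better constant.

– For Cond. (c2), we keep the reduction to (c1) used in [11], and prove it in a few lines.

– For Cond. (c3), [11] applies the completion of Ehrenfeucht and Rozenberg [2] three times. Each time, the infinitely many added words must be compared with one another. We add one word only, so this comparison disappears. Adding one word is the classical way to show that maximal codes are complete [1, Sect. 2.5], and Néraud used it for edit relations in [10, Sect. 3]. Placing $\theta$-images of a missing factor inside that word is an idea from [11, Sect. 6].

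– For Cond. (c4), as in [11], it suffices to observe that $\widehat\tau(X)$ is regular.

Section 2 fixes the notation and puts the channels in a common form. Section 3 treats error detection. Section 4 treats maximality and finishes the proof, and Section 5 contains closing remarks. An appendix proves the two classical facts on codes that we use.

## 2 Preliminaries

### 2.1 Words and regular sets

As in [11], the alphabet $A$ is finite and has at least two letters. The empty word is $\varepsilon$. A word *contains* $w$ if $w$ is one of its factors, and ${\rm F}(L)$ is the set of factors of the words of $L$. If $\theta$ is an (anti-)automorphism, then so is $\theta^{-1}$, and $x$ contains $w$ exactly when $\theta(x)$ contains $\theta(w)$. Quotients are written
$$K^{-1}L=\{s: Ks\cap L\neq\emptyset\},\qquad u^{-1}Lv^{-1}=\{g:ugv\in L\}.$$

Automata are finite and may be nondeterministic. Their transitions are labelled by letters, and they may have several initial states. Regular sets are effectively closed under Boolean operations, product, star, quotients, (anti-)automorphisms and the operator ${\rm F}$. Their emptiness is decidable [5].

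### 2.2 Variable-length codes

A set $X$ is a *code* if every word has at most one factorization over $X$. It is *complete* if ${\rm F}(X^*)=A^*$. By the above, completeness is decidable for regular $X$.

Part (i) below is due to Schützenberger [1, Theorem 2.5.16]. Part (ii) is a form of the Sardinas–Patterson criterion [12]. Both are proved in the appendix.

**Proposition 2.1.**

(i) *A complete regular code is not strictly contained in any code.*

(ii) *A set $Y$ is a code if and only if $\varepsilon\notin Y$ and $(Y^{-1}Y\setminus\{\varepsilon\})\,Y^*\cap Y^*=\emptyset$. In particular, it is decidable whether a regular set is a code.*

### 2.3 A common form for the channels

A *frame* is a tuple $\omega=(u,v,u',v',\theta)$ consisting of four words and an (anti-)automorphism. It defines the relation
$$S_\omega=\{(ugv,\;u'\theta(g)v'):g\in A^*\}.$$
A *framed relation* is a finite union of such relations. It is always given by a list of frames.

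All the channels of the theorem are framed. Indeed, $d_{\rm F}(x,y)$ is the least value of $|uvu'v'|$ over all factorizations $x=ugv$, $y=u'gv'$. Hence $\mathcal F_k$ is given by the frames $(u,v,u',v',id)$ with $|uvu'v'|\le k$. For $\mathcal P_k$, keep those with $u=u'=\varepsilon$. For $\mathcal S_k$, keep those with $v=v'=\varepsilon$. Finally, $\widehat\theta=id\cup\theta$ is given by two frames whose words are all empty.

### 2.4 Error correction as error detection

**Lemma 2.2.** *Cond. (c2) for $\mathcal P_k$, $\mathcal S_k$, $\mathcal F_k$, $\widehat\theta$ is equivalent to Cond. (c1) for $\mathcal P_{2k}$, $\mathcal S_{2k}$, $\mathcal F_{2k}$, $\widehat\theta$, respectively.*

*Proof.* Let $d$ be one of the three metrics. If the balls of radius $k$ around $x$ and $y$ meet, then $d(x,y)\le2k$ by the triangle inequality. Conversely, suppose $d(x,y)\le2k$. Go from $x$ down to a longest common prefix, suffix or factor, as appropriate, and then up to $y$, one letter at a time. This takes at most $2k$ steps of distance $1$, so a middle word of the path lies in both balls.

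For $x\ne y$ we have $\theta(x)\ne\theta(y)$. So $\{x,\theta(x)\}$ meets $\{y,\theta(y)\}$ exactly when $y=\theta(x)$ or $x=\theta(y)$. ∎

## 3 Error detection and framed relations

Two examples show why (anti-)automorphisms need an argument.

**Example 3.1.** Let $A=\{a,b\}$ and let $\theta$ exchange $a$ and $b$. The code $\{a,b\}$ satisfies neither (c1) nor (c2) for $\widehat\theta$. This contradicts [11, Proposition 6.7(i)].

**Example 3.2.** Let $\theta$ be reversal and let $X$ be the regular prefix code $ba^*ba^*b$. Then $\underline\theta(X)=\{ba^iba^jb:i\ne j\}$ is not regular. So the method that [11] uses for the metrics, namely proving $\underline\tau(X)$ regular, does not extend to anti-automorphisms.

### 3.1 Testing an equation on a regular set

**Lemma 3.3.** *Let $(u,v,u',v',\theta)$ be a frame, and let $L$ be accepted by an automaton with $n$ states. If $ugv=u'\theta(g)v'$ holds for every $g\in L$ with $|g|<4n$, then it holds for every $g\in L$.*

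*Proof.* Regard the letters as the nonzero digits in base $\beta=|A|+1$. Let $[w]$ be the integer written by $w$, with $[\varepsilon]=0$. The map $w\mapsto[w]$ is injective, and $[ww']=[w]\beta^{|w'|}+[w']$. Set
$$V(g)=\bigl(1,\ \beta^{|g|},\ [g],\ [\theta(g)]\bigr)\in\mathbb Q^4.$$

– *The equation is linear in $V(g)$.* We have $[ugv]=[u]\beta^{|v|}\beta^{|g|}+\beta^{|v|}[g]+[v]$, and similarly for $u'\theta(g)v'$. Hence there is a linear form $\lambda$ such that, for all $g$,
$$\lambda(V(g))=[ugv]-[u'\theta(g)v'].$$

– *Appending a letter $a$ is linear.* We have $\beta^{|ga|}=\beta\cdot\beta^{|g|}$ and $[ga]=\beta[g]+[a]$. Also, $[\theta(ga)]$ equals $\beta[\theta(g)]+[\theta(a)]$ for an automorphism, and $[\theta(a)]\beta^{|g|}+[\theta(g)]$ for an anti-automorphism. Hence $V(ga)=M_aV(g)$ for a matrix $M_a$ independent of $g$.

Now let $c_q(g)$ be the number of paths labelled $g$ from an initial state to the state $q$. Define $W(g)\in\mathbb Q^{4n}$ by its $n$ blocks $W_q(g)=c_q(g)V(g)$. Then
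$$W_q(ga)=\sum_{p\xrightarrow{a}q}M_aW_p(g),$$
so $W(ga)=N_aW(g)$ for a matrix $N_a$ independent of $g$.

– *Short words span.* Let $E_i$ be the span of the vectors $W(g)$ with $|g|<i$. Since $E_{i+1}=E_1+\sum_aN_aE_i$, the chain $0=E_0\subseteq E_1\subseteq\cdots$ is constant as soon as two consecutive terms agree. The dimension can rise at most $4n$ times, so $E_{4n}$ contains every $W(g)$.

Finally, sum $\lambda$ over the blocks of the terminal states. This gives a linear form on $\mathbb Q^{4n}$ whose value at $W(g)$ is
$$(\text{number of accepting paths labelled } g)\cdot\bigl([ugv]-[u'\theta(g)v']\bigr).$$
By hypothesis this value is zero when $|g|<4n$. So the form vanishes on $E_{4n}$, and the value is zero for every $g$. ∎

### 3.2 Deciding Cond. (c1)

**Proposition 3.4.** *Let $\tau$ be framed, and let $X$ be accepted by an automaton with $n$ states. Then $X$ fails (c1) if and only if, for some frame $(u,v,u',v',\theta)$ of $\tau$ and some $g$ with $|g|<4n^2$, the words $ugv$ and $u'\theta(g)v'$ are distinct elements of $X$. In particular, (c1) is decidable.*

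*Proof.* For a given frame, the two words belong to $X$ exactly when $g$ belongs to
$$L=u^{-1}Xv^{-1}\ \cap\ \theta^{-1}\bigl(u'^{-1}Xv'^{-1}\bigr).$$
Quotients only change the initial and terminal states, and $\theta^{-1}$ only relabels and possibly reverses the automaton. So $L$ is accepted by a product automaton with $n^2$ states. Cond. (c1) says that, for each frame, $ugv=u'\theta(g)v'$ holds throughout $L$. Apply Lemma 3.3. ∎

## 4 Maximal independent codes

### 4.1 Adding one word

We shall pad a word $t$ into $a^mtb^m$. The padding serves twice: it prevents overlaps, and it keeps $t$ out of reach of the frames.

**Lemma 4.1.** *Let $X$ be a code, let $t\notin{\rm F}(X^*)$, let $a\ne b$ be letters, and let $m\ge|t|$. Put $z=a^mtb^m$. Then $z\notin X$, and $X\cup\{z\}$ is a code.*

*Proof.* Since $t\ne\varepsilon$, we have $m\ge1$. Since $z$ contains $t$, we have $z\notin{\rm F}(X^*)$.

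– Two distinct occurrences of $z$ in a word cannot overlap. Otherwise some nonempty word $p\ne z$ is both a prefix and a suffix of $z$. As a suffix it ends with $b$, so as a prefix it is longer than $m$. It therefore begins with $a^m$ and ends with $b^m$, which gives $|p|\ge2m$. Thus $z$ has period $|z|-|p|\le|t|\le m$. As $z$ begins with $a^m$, it is a power of $a$, a contradiction.

– Any factorization of a word over $X\cup\{z\}$ can be grouped as $x_0zx_1\cdots zx_j$, with each $x_i\in X^*$. A further occurrence of $z$ could neither overlap a displayed one nor lie inside some $x_i$. So the displayed occurrences are all the occurrences of $z$, and the word determines $x_0,\dots,x_j$. Each of these has a unique factorization over $X$. ∎

**Proposition 4.2.** *Let $\tau$ be framed. A regular code $X$ satisfies (c3) if and only if it satisfies (c1) and is complete.*

*Proof.* Sufficiency is Proposition 2.1(i), and (c3) includes (c1). It remains to enlarge a $\underline\tau$-independent code $X$ that is not complete.

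Choose $w\notin{\rm F}(X^*)$. Let $t$ be a word that contains $w$, and also contains $\theta(w)$ and $\theta^{-1}(w)$ for every $\theta$ occurring in a frame of $\tau$. Choose $m\ge|t|$ at least as large as the length of every word in these frames, and put $z=a^mtb^m$. By Lemma 4.1, $X\cup\{z\}$ is a code strictly containing $X$.

Consider a pair $(ugv,\,u'\theta(g)v')$ given by a frame of $\tau$.

– If the first word is $z$, then $g$ contains $t$, hence $\theta^{-1}(w)$. So the second word contains $w$.

– If the second word is $z$, then $\theta(g)$ contains $t$, hence $\theta(w)$. So the first word contains $w$.

No word of $X$ contains $w$. Thus $\tau$ does not relate $z$ to a word of $X$ in either direction, and $X\cup\{z\}$ is $\underline\tau$-independent. ∎

### 4.2 Decidability of Conds. (c1)–(c4)

The next statement collects the results. Its second part is the theorem of the introduction.

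**Theorem 4.3.** *Let $|A|\ge2$, and let $X\subseteq A^*$ be a code given by a finite automaton.*

(i) *Conds. (c1), (c3) and (c4) are decidable for any given framed relation.*

(ii) *Conds. (c1)–(c4) are decidable for $\mathcal P_k$, $\mathcal S_k$, $\mathcal F_k$ and $\widehat\theta$, given $k\ge1$ and the (anti-)automorphism $\theta$.*

*Proof.* Let $\tau$ be framed.

– *Cond. (c1).* This is Proposition 3.4.

– *Cond. (c3).* By Proposition 4.2, it suffices to test (c1) and the equality ${\rm F}(X^*)=A^*$.

– *Cond. (c4).* The set $\widehat\tau(X)$ is the union of $X$ and the sets $u'\,\theta(u^{-1}Xv^{-1})\,v'$, one for each frame. It is effectively regular, so Proposition 2.1(ii) applies.

This proves (i). The relations in (ii) are framed by Section 2.3. For each of them, Lemma 2.2 turns (c2) into (c1) for a framed relation. ∎

## 5 Concluding remarks

– The proof gives explicit bounds. Suppose $X$ is accepted by an automaton with $n$ states. For $\mathcal P_k$, $\mathcal S_k$ and $\mathcal F_k$, it suffices to check (c1) on the codewords of length less than $4n^2+k$, and (c2) on those of length less than $4n^2+2k$. For $\widehat\theta$, the codewords of length less than $4n^2$ suffice for both conditions.

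– The paper [11] also studies embeddings of regular independent codes into complete ones. Those statements are not part of the decidability theorem, and we neither use nor reprove them.

– It is asked in [11] whether $\underline{\mathcal F_k}$ is a rational relation. Our proof does not need this, but a positive answer follows from the work of Frougny and Sakarovitch [4]. A rational relation with bounded length difference is synchronized, and the synchronized relations form a Boolean algebra of rational relations. Now $\mathcal F_k$ is rational by Section 2.3, and it changes lengths by at most $k$. Hence $\mathcal F_k\setminus id$ is rational.

## Appendix

Here are the classical arguments for Proposition 2.1. Schützenberger's theorem and the decidability of the code property are also used in [11], where they are quoted from the literature.

(i) *A complete regular code is maximal.*

Put $\mu(L)=\sum_{w\in L}|A|^{-|w|}$, so that $\mu(A^i)=1$ for every $i$. If $Y$ is a code whose words have length at most $\ell$, then $\mu(Y)^j=\mu(Y^j)\le j\ell$ for all $j\ge1$. This forces $\mu(Y)\le1$. Taking finite subsets extends the inequality to every code.

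Suppose that a complete regular code $X$ is strictly contained in a code. Then $\mu(X)<1$, so $\mu(X^*)\le\sum_j\mu(X)^j<\infty$. Take an automaton for $X^*$, with $n$ states. By completeness, every word $w$ labels part of an accepting path. Shortening the beginning and the end of that path gives $pws\in X^*$ with $|p|,|s|<n$. Thus $A^*$ is a finite union of sets $p^{-1}X^*s^{-1}$, each of measure at most $|A|^{|ps|}\mu(X^*)$. This contradicts $\mu(A^*)=\infty$. ∎

(ii) *The test for being a code.*

No code has $\varepsilon$ as an element, so assume $\varepsilon\notin Y$. Cancel the common initial terms of two different factorizations of a word. This shows that $Y$ fails to be a code exactly when $yp=y'p'$ for some $y,y'\in Y$ with $|y|<|y'|$ and some $p,p'\in Y^*$. Such an equation says that $y'=ys$ and $p=sp'$ for a nonempty word $s$. One exists exactly when $(Y^{-1}Y\setminus\{\varepsilon\})\,Y^*$ meets $Y^*$. ∎
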